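# Undiscounted Reinforcement Learning: Convergence of $Q(\sigma)$ on All Finite Episodic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Episodic tasks are often solved without discounting, but the standard convergence theorems for temporal-difference control then require that the agent cannot loop forever for free. In this paper we remove that requirement for one-step $Q(\sigma)$, and hence for Sarsa and Expected Sarsa. With one decreasing step-size sequence and the usual conditions on exploration, the unmodified algorithm converges to the optimal action values on every finite episodic MDP. The initialization is arbitrary, rewards may have either sign and need only finite variance, and optimal values may be infinite. The corresponding statement for $Q$-learning is false. We also determine exactly which MDPs with finite optimal values permit arbitrary Robbins–Monro step sizes. Finally, we give one schedule under which the value of the learned policy converges to the optimum whenever the optimum is finite.

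## 1. The Landscape of Convergence Results

*Temporal-difference* (TD) control methods improve a table of action values by moving each entry toward a target built from other entries. Convergence of Sarsa was proved by Singh et al. (2000), and that of Expected Sarsa by van Seijen et al. (2009). De Asis et al. (2018, Theorem 1) extended these results to one-step $Q(\sigma)$, which interpolates between the two. They assume bounded rewards, Robbins–Monro step sizes, and a policy that is greedy in the limit with infinite exploration. Their proof uses the discount factor $\gamma$ as a contraction modulus, so it needs $\gamma<1$.

For $\gamma=1$, the main results concern $Q$-learning. Tsitsiklis (1994) and Yu and Bertsekas (2013) together prove its convergence under the *stochastic shortest path* (SSP) assumption: some policy terminates, and every policy that does not has value $-\infty$ at some state. This excludes, for example, a maze in which moves are free and only the goal is rewarded.

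Beyond the SSP assumption, the Bellman equation can have many solutions, and existing work uses specially designed algorithms. Bertsekas and Yu (2016) compute the best terminating policy when the model is known, and we adopt their notion of optimality. For goal-reaching objectives, Palasamudram et al. (2026) learn a model, and Xuan and Wang (2026) run policy iteration after a discounted first stage. The $Q$-learning method of Chang and Bansal (2026) assumes that no set of nonterminal states can retain the agent forever.

In this work we show that on-policy TD control needs neither a modification nor a structural assumption. Our theorem contains that of De Asis et al. and covers MDPs on which $Q$-learning fails.

The proof draws on several earlier ideas. Subtracting averaged noise before making a monotone comparison follows Tsitsiklis (1994), and Yu and Bertsekas (2013) also obtain a one-sided bound from a fixed terminating policy. Squared-error arguments for on-policy TD appear in Schapire and Warmuth (1996), Tsitsiklis and Van Roy (1997), and Gordon (2001). Convex potentials and infinite flow across cuts come from the study of consensus (Hendrickx and Tsitsiklis 2013; Touri and Nedić 2014).

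## 2. Episodic MDPs and Optimal Values

Let $\mathcal S$ be a finite set of nonterminal states, $\mathcal A$ a finite set of actions, and $\mathcal X=\mathcal S\times\mathcal A$. The terminal state is $\bot$. Taking the pair $x$ produces a reward and a successor state whose joint law depends only on $x$. The mean reward is $r(x)$ and the transition probabilities are $p(s'|x)$.

We allow any $\gamma\in[0,1]$. When $\gamma=1$ the task is assumed *episodic*, which means only that $\bot$ can be reached from every state. If termination is possible at all, infinite exploration already forces this.

For a table $W$, write $\overline W(s)=\max_aW(s,a)$ and $\|W\|=\max_x|W(x)|$. All values at $\bot$ are zero. The Bellman operator is
$$TW(x)=r(x)+\gamma\sum_{s'}p(s'|x)\overline W(s').$$

For a stationary, possibly randomized policy $\beta$, let $h_\beta(x)$ be the expected discounted number of steps from $x$ until termination. The policy is *proper* if $h_\beta$ is finite everywhere, and its action values are then denoted $q_\beta$. Define
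$$Q^*(x)=\sup_{\beta\text{ proper}}q_\beta(x)\in(-\infty,+\infty],\qquad V^*=\overline{Q^*}.$$

Lemma 1 in the appendix shows that $Q^*=TQ^*$. For $\gamma<1$, this is the usual optimal action-value function. For nonnegative rewards we have $T^n0\le Q^*$ for all $n$, so $Q^*$ is optimal among all policies, terminating or not. Maximal goal-reaching probabilities are a special case.

## 3. Free Cycles

When $\gamma=1$, a *free cycle* is a nonempty set $\mathcal C\subseteq\mathcal S$ together with actions $d(s)$ such that
$$p(\mathcal C\,|\,s,d(s))=1\quad\text{and}\quad Q^*(s,d(s))=V^*(s)<\infty\qquad\text{for all }s\in\mathcal C.$$
By convention, a discounted MDP has no free cycles.

Suppose $Q^*$ is finite, and consider a recurrent class in $\mathcal S$ of a deterministic policy. Averaging $Q^*=TQ^*$ over its stationary distribution shows that its average reward is at most zero, with equality exactly when it is a free cycle. The SSP assumption therefore says that $Q^*$ is finite and there is no free cycle.

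The difficulty with a free cycle is that an overestimate on it supports itself. Each inflated entry is backed up from another inflated entry, and a greedy agent has no reason to leave.

## 4. Convergence of the $Q(\sigma)$ Algorithm

Time $t$ runs across episodes, and $Q_0$ is any fixed table. At step $t$ the agent takes $X_t=(S_t,A_t)$ and observes a reward $R_{t+1}$ and a successor $S'_t$. Put $I_t=\mathbf 1\{S'_t\ne\bot\}$. If $I_t=1$, then $S_{t+1}=S'_t$. Otherwise $S_{t+1}$ is a new start state, chosen by any rule based on the history.

The agent next fixes $\sigma_{t+1}\in[0,1]$ and a policy $\pi_{t+1}$, and draws $A_{t+1}\sim\pi_{t+1}(\cdot|S_{t+1})$. The update is
$$Y_t=R_{t+1}+\gamma I_t\Big[\sigma_{t+1}Q_t(X_{t+1})+(1-\sigma_{t+1})\sum_a\pi_{t+1}(a|S_{t+1})Q_t(S_{t+1},a)\Big],$$
$$Q_{t+1}(x)=(1-\alpha_t(x))Q_t(x)+\alpha_t(x)Y_t,\qquad \alpha_t(x)=\alpha_t\mathbf 1\{X_t=x\}.\tag{1}$$

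Let $\mathcal H_t$ be the history just before $A_t$ is drawn, including $S_t$, $\pi_t$ and $\sigma_t$. Let $\mathcal F_t$ include also $A_t$ and the step size $\alpha_t\in[0,1]$, so that $\mathcal H_t\subseteq\mathcal F_t\subseteq\mathcal H_{t+1}$. All choices may depend on the history.

Write $\hat Q_t$ for the table in memory when $A_t$ is drawn. It is $Q_t$ at the start of an episode and $Q_{t-1}$ otherwise. We measure the departure from greediness by
$$u_t=\sum_a\pi_t(a|S_t)\min\Big\{1,\ \max_b\hat Q_t(S_t,b)-\hat Q_t(S_t,a)\Big\}.$$
This tends to zero for $\epsilon$-greedy policies with $\epsilon\to0$, and for Boltzmann policies with vanishing temperature.

**Theorem 1.** *For any $\gamma\in[0,1]$, the estimates (1) satisfy $Q_t(x)\to Q^*(x)$ for every $x$, with probability 1, under the following conditions:*

1. *$\mathcal X$ is finite, the rewards have finite variance, and the task is episodic if $\gamma=1$.*
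2. *$\sum_t\alpha_t(x)=\infty$ for every $x$, and $\sum_t\alpha_t^2<\infty$, with probability 1.*
3. *$u_t\to0$ with probability 1.*
4. *Either (a) the MDP has no free cycle, or (b) $\sum_t|\alpha_{t+1}-\alpha_t|<\infty$ with probability 1.*

The proof is in the appendix. Condition 4(a) holds whenever $\gamma<1$, which recovers the theorem of De Asis et al. It also holds under the SSP assumption, which gives an on-policy counterpart of the theorem of Yu and Bertsekas. In case 4(a), the proof even allows $\sigma_{t+1}$ to depend on $A_{t+1}$.

The main case is 4(b). It holds for every nonincreasing sequence $\alpha_t$ and places no restriction on the MDP. Beyond condition 2, it requires no lower bound on the rate of exploration.

The next result shows that condition 4 cannot be dropped on any MDP with finite optimal values and a free cycle. We say that a task has *standard starts* if start states are drawn independently from a fixed distribution from which every state can be reached.

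**Theorem 2.** *Assume condition 1, $\gamma=1$, finite $Q^*$, and standard starts. Conditions 2 and 3 guarantee $Q_t\to Q^*$ from every initial table if and only if there is no free cycle. If there is one, then for every $\delta>0$ there are an initial table, step sizes, and $\epsilon_t$-greedy policies satisfying conditions 2 and 3 for which $Q_t\not\to Q^*$ with probability at least $1-\delta$, whatever the $\sigma_t$.*

It remains to pass from values to behaviour. If $Q^*$ is finite and there is no free cycle, Theorem 1 implies that all greedy policies are eventually optimal. With a free cycle, even a policy greedy for $Q^*$ may never terminate, so a separate argument is needed.

**Theorem 3.** *Assume condition 1, $\gamma=1$, and finite $Q^*$. The following hold with probability 1.*

*(i) Assume conditions 2, 3 and 4(b). Let $\mathcal E_n$ be the set of times $t<n$ at which an episode starts, and let $N_n=\sum_{t\in\mathcal E_n}\alpha_t$. Then $N_n\to\infty$ and*
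$$\frac1{N_n}\Big(\sum_{t\in\mathcal E_n}\alpha_tV^*(S_t)-\sum_{t<n}\alpha_tR_{t+1}\Big)\to0 .$$

*(ii) Assume standard starts. Let $\alpha_t=(t+1)^{-2/3}$, and let $\pi_t$ be $\epsilon_t$-greedy for $\hat Q_t$ with $\epsilon_t=1/\ln(t+3)$. Then conditions 2–4 hold. Moreover, if $\beta_n$ is any stationary policy that is $\epsilon_n$-greedy for $Q_n$, its action values and state values converge to $Q^*$ and $V^*$.*

Part (i) says that the regret per episode, weighted by the step sizes, vanishes. Part (ii) gives optimality in the limit of the current policy itself, with a schedule that uses no information about the MDP.

## 5. Examples

The *waiting game* has one state, three actions, and $\gamma=1$:

- *Wait* pays 0 and returns to the state.
- *Play* ends the episode and pays 0 or 1 with equal probability.
- *Quit* ends the episode and pays 0.

The optimal action values are $1/2$, $1/2$ and $0$. We start from $Q_0=0$, so all estimates stay in $[0,1]$. An $\epsilon$-greedy policy that prefers *wait* leaves by *play* or *quit* with equal probability, so its value is $1/4$.

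### $Q$-learning

Use the schedule of Theorem 3(ii), under which $Q(\sigma)$ succeeds with probability 1. With positive probability the agent first plays, wins, and then waits. $Q$-learning then sets $Q(\text{wait})=2^{-2/3}>0.62$. This entry never decreases, because its target is $\max_aQ(a)$. Since $Q(\text{play})\to1/2$, the value of the learned policy tends to $1/4$.

### $Q(\sigma)$ with Visit Counts

Now let $\alpha_t$ be the reciprocal of the number of visits to $X_t$ so far, and let $\epsilon_t=1/(100(t+1))$. Conditions 1–3 hold, as do the four conditions listed by De Asis et al.

Let $B_t$ be the independent coin, of mean $\epsilon_t$, that makes $A_t$ exploratory. Consider three independent events:

- The first three actions are exploratory and are *play*, *wait*, *play*.
- The rewards of *play* begin $1,0$, and their running mean stays at most $2/3$ from then on.
- $\sum_{t\ge3}(B_t+\epsilon_t)/t\le1/100$.

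Each has positive probability. For the second this follows from the strong law, and for the third from Markov's inequality, since the sum has mean $1/150$.

On their intersection, $Q_3(\text{wait})\ge0.99$. As long as *wait* remains greedy, it has been taken at least $t-1-t/100\ge(t+1)/3$ times by step $t\ge3$. An update at step $t$ therefore lowers its value by at most $3(B_{t+1}+\epsilon_{t+1})/(t+1)$. These amounts sum to at most $0.03$. By induction, $Q_t(\text{wait})\ge0.96$ for all $t\ge3$, whatever the $\sigma_t$. Thus the earlier theorem does not extend unchanged to $\gamma=1$.

## 6. Discussion

Along an on-policy trajectory, a pair serves as a target on one step and is itself updated on the next. If the two step sizes nearly agree, the overestimate it passes backward is matched by the amount it gives up. Overestimates can then be moved and averaged but not multiplied, and exploration drains them into the terminal state.

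Each example breaks this balance. $Q$-learning can use a pair as a target without taking it next. Visit counts give the frequently taken looping action a much smaller step size than the actions that leave the loop.

Theorem 2 characterizes the MDPs on which some extra condition is needed. We do not claim that 4(b) is necessary for an individual step-size sequence to succeed.

## 7. Conclusions

With a common decreasing step size, one-step $Q(\sigma)$ learns the optimal action values of every finite episodic MDP. When those values are finite, arbitrary Robbins–Monro step sizes suffice exactly when there is no free cycle.

Our results are asymptotic and concern tabular one-step backups. Finite-time bounds, and a description of the exploration rates that make visit-count step sizes safe, are left for future work.

## Appendix

Throughout, $c$ denotes a finite nonrandom constant that may change from line to line. Statements about sample paths hold with probability 1.

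For a scalar sequence $f_t$, define its running average by $\langle f\rangle_0=0$ and
$$\langle f\rangle_{t+1}(x)=(1-\alpha_t(x))\langle f\rangle_t(x)+\alpha_t(x)f_t.$$
We use four standard facts.

**(F1)** A square-integrable martingale converges on the event that its conditional variances are summable.

**(F2)** An adapted nonnegative sequence is summable on the event that its conditional means are summable. For uniformly bounded sequences the converse also holds.

**(F3)** (Robbins and Siegmund 1971.) Suppose nonnegative adapted sequences satisfy $\mathbb E[Z_{t+1}|\mathcal F_t]\le(1+b_t)Z_t+b'_t-w_t$. On the event $\sum_t(b_t+b_t')<\infty$, $Z_t$ converges and $\sum_tw_t<\infty$.

**(F4)** If $\sum_t\alpha_t(x)=\infty$, the averaging recursion forgets its initial value, and $\limsup_t\langle f\rangle_t(x)$ is at most the limit superior of $f_t$ along visits to $x$. If also $\sum_t\alpha_t(x)f_t$ converges, then $\langle f\rangle_t(x)\to0$.

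In particular, under condition 2, $\langle f\rangle_t\to0$ when the $f_t$ are martingale differences whose conditional variances are bounded along the path.

### Two Lemmas

A policy is *$\epsilon$-soft* if it gives every action probability at least $\epsilon/|\mathcal A|$. When $\gamma=1$, such a policy follows a shortest path to $\bot$ with probability at least $\epsilon^{|\mathcal S|}/c$. So for every $\gamma$ it is proper, with $h_\beta\le c\,\epsilon^{-|\mathcal S|}$.

When all stationary policies of a finite MDP are proper, its Bellman equation has a unique solution. This solution is the pointwise maximum of their values and is attained by one of them (Bertsekas and Tsitsiklis 1991). Apply this to the MDP in which the chosen action is replaced by a uniform one with probability $\epsilon$. The operator
$$T_\epsilon W(x)=r(x)+\gamma\sum_{s'}p(s'|x)\Big[(1-\epsilon)\overline W(s')+\frac{\epsilon}{|\mathcal A|}\sum_aW(s',a)\Big]$$
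then has a unique fixed point $Q^\epsilon$, the action-value function of the best $\epsilon$-soft policy. Let $h^\epsilon$ be the corresponding fixed point when all rewards equal 1. Then $1\le h^\epsilon\le c\,\epsilon^{-|\mathcal S|}$.

**Lemma 1.** *As $\epsilon\downarrow0$, $Q^\epsilon\uparrow Q^*$. Moreover $Q^*=TQ^*$, with the convention $0\cdot\infty=0$.*

*Proof.* The class of $\epsilon$-soft policies grows as $\epsilon$ decreases, and $Q^\epsilon\le Q^*$. Every proper $\beta$ is a limit of soft policies. Writing $P_\beta$ for its transition matrix on $\mathcal X$, the map $\beta\mapsto q_\beta=(I-\gamma P_\beta)^{-1}r$ is continuous at proper policies. This gives the first claim.

For $W=Q^\epsilon$, the bracket in $T_\epsilon W$ lies between $(1-\epsilon)\overline{Q^\epsilon}(s')-\epsilon\|Q^1\|$ and $\overline{Q^\epsilon}(s')$. It therefore tends to $V^*(s')$, which gives the second claim. ∎

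Let $\mathcal X_f=\{x:Q^*(x)<\infty\}$. By Lemma 1 this set is *closed*: if $x\in\mathcal X_f$, $s'\in\mathcal S$ and $p(s'|x)>0$, then $(s',a)\in\mathcal X_f$ for every $a$.

**Lemma 2.** *Assume condition 2. Let $D_t$ be real tables on a subset of $\mathcal X$, let $m_t=\max_xD_t(x)^+$, and let $\eta>0$. Suppose that for all large $t$ and all $x$ in the subset,*
$$D_{t+1}(x)\le(1-\alpha_t(x))D_t(x)+\alpha_t(x)(m_t-\eta).$$
*Then $m_t\to0$.*

*Proof.* The sequence $m_t$ is eventually nonincreasing, with some limit $m\ge0$. By (F4), $\limsup_tD_t(x)\le m-\eta$ for each $x$. Hence $m\le(m-\eta)^+$, so $m=0$. ∎

### Proof of Theorem 1

#### The lower bound

This part uses only conditions 1–3. Fix a proper $\beta$ and $\eta>0$, and put $W=q_\beta-2\eta h_\beta$. Then $TW\ge r+\gamma P_\beta W=W+2\eta$. Define
$$\xi_t=R_{t+1}+\gamma\overline W(S'_t)-TW(X_t),\qquad K=1+2\|W\|,$$
$$k_t(a)=\min\{1,\overline{Q_t}(S_{t+1})-Q_t(S_{t+1},a)\},\qquad \hat u_t=I_t\,[k_t(A_{t+1})+u_{t+1}].$$

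The $\xi_t$ are martingale differences with bounded conditional variance. Also $0\le\hat u_t\le2$ and $\mathbb E[\hat u_t|\mathcal H_{t+1}]=2I_tu_{t+1}\to0$. By (F1) and (F4),
$$e_t:=\langle\xi-K\hat u\rangle_t\to0.$$

Let $D_t=W+e_t-Q_t$, $m_t=\max_xD_t(x)^+$ and $\ell_t=m_t+\|e_t\|$. Then $Q_t\ge W-\ell_t$. For every action $a$,
$$Q_t(S_{t+1},a)\ge\overline W(S_{t+1})-\ell_t-Kk_t(a).$$
If $k_t(a)<1$, this follows from $\overline{Q_t}\ge\overline W-\ell_t$. If $k_t(a)=1$, it follows from $W(s,a)\ge\overline W(s)-2\|W\|$.

Substituting into the target gives, on terminal and nonterminal steps alike,
$$Y_t\ge R_{t+1}+\gamma\overline W(S'_t)-\ell_t-K\hat u_t\ge W(X_t)+2\eta+\xi_t-K\hat u_t-\ell_t.$$
Consequently
$$D_{t+1}(x)\le(1-\alpha_t(x))D_t(x)+\alpha_t(x)(m_t+\|e_t\|-2\eta).\tag{2}$$
Lemma 2 yields $\liminf_tQ_t\ge W$. Let $\eta\downarrow0$ along a sequence, and let $\beta$ run through the best $1/j$-soft policies, $j\ge1$. Lemma 1 gives
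$$\liminf_tQ_t(x)\ge Q^*(x)\qquad\text{for all }x.\tag{3}$$
This proves the theorem outside $\mathcal X_f$. From now on assume $\mathcal X_f\neq\emptyset$.

#### The upper bound under 4(a)

For states with $V^*(s)<\infty$, let $\mathcal A^*(s)$ be the set of maximizers of $Q^*(s,\cdot)$. Every stationary policy on these states that uses only such actions is proper, since otherwise a closed class of it would give a free cycle. So there is a finite $h$ on $\mathcal X_f$ with
$$h(x)=1+\gamma\sum_{s'\in\mathcal S}p(s'|x)\max_{a\in\mathcal A^*(s')}h(s',a).$$

Put $W=Q^*+2\eta h$. For small $\eta>0$, the maximum of $W(s,\cdot)$ is attained in $\mathcal A^*(s)$. Hence $TW=W-2\eta$ on $\mathcal X_f$.

Define $\xi_t$ as above for this $W$ when $X_t\in\mathcal X_f$, and as zero otherwise. Then $e_t:=\langle\xi\rangle_t\to0$. On $\mathcal X_f$, let $D_t=Q_t-W-e_t$ and $m_t=\max_xD_t(x)^+$. Since $\mathcal X_f$ is closed, whenever $X_t\in\mathcal X_f$ we have
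$$Y_t\le R_{t+1}+\gamma\overline W(S_t')+m_t+\|e_t\|=W(X_t)-2\eta+\xi_t+m_t+\|e_t\|.$$
Thus (2) holds again, and Lemma 2 gives $\limsup_tQ_t\le W$. Letting $\eta\downarrow0$ finishes this case.

#### The upper bound under 4(b)

We may assume $\gamma=1$. On $\mathcal X_f$, put
$$\Delta_t=Q_t-Q^*,\qquad g(s,a)=V^*(s)-Q^*(s,a)\ge0,$$
where $g$ will be used only at states with $V^*(s)<\infty$. By (3), the negative part $\Delta_t^-$ tends to zero.

Let $\tilde\alpha_t=\alpha_t\mathbf 1\{X_t\in\mathcal X_f\}$. Call step $t$ *linked* if $X_t\in\mathcal X_f$ and $I_t=1$. In that case $X_{t+1}\in\mathcal X_f$.

When $X_t\in\mathcal X_f$, define
$$z_t=\Delta_t(X_t),\qquad z_t'=I_t\Delta_t(X_{t+1}),\qquad \delta_t=Y_t-Q_t(X_t),$$
$$\zeta_t=R_{t+1}+V^*(S_t')-Q^*(X_t)+I_t(1-\sigma_{t+1})\Big[\sum_a\pi_{t+1}(a|S_{t+1})Q_t(S_{t+1},a)-Q_t(X_{t+1})\Big].$$
Terms multiplied by $I_t=0$ are zero. When $X_t\notin\mathcal X_f$, set all four quantities to zero.

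For $X_t\in\mathcal X_f$, substitution gives $\delta_t=z_t'-z_t-I_tg(X_{t+1})+\zeta_t$. Hence for all $t$,
$$\delta_t\le z'_t-z_t+\zeta_t,\qquad \mathbb E[\zeta_t|\mathcal F_t]=0,\qquad \mathbb E[\zeta_t^2+\delta_t^2|\mathcal F_t]\le c(1+\|\Delta_t\|^2).\tag{4}$$
The middle identity uses Lemma 1 and the fact that $A_{t+1}$ is drawn from $\pi_{t+1}$ after $\sigma_{t+1}$ is fixed. We also have
$$|z_{t+1}-z_t'|\le\tilde\alpha_t|\delta_t|\ \text{ if $t$ is linked},\qquad z_t'=0\ \text{ otherwise}.\tag{5}$$

For an integer $k\ge2$, let $\varphi(z)=(z^+)^k$ and define
$$\Phi_t=\sum_{x\in\mathcal X_f}\varphi(\Delta_t(x)),\qquad J_t=\varphi(z_t')-\varphi(z_t)-\varphi'(z_t)(z_t'-z_t)\ge0.$$
Since $\varphi'\ge0$, Taylor's formula and (4) give
$$\Phi_{t+1}\le\Phi_t+\tilde\alpha_t[\varphi(z_t')-\varphi(z_t)]-\tilde\alpha_tJ_t+\tilde\alpha_t\varphi'(z_t)\zeta_t+L\tilde\alpha_t^2\delta_t^2.\tag{6}$$
Here $2L$ is any Lipschitz constant of $\varphi'$ between $z_t$ and $z_t+\tilde\alpha_t\delta_t$.

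**Step 1: the errors are bounded.** Take $k=2$. Then we may take $L=1$, and $J_t\ge((z_t')^+-z_t^+)^2$. Let
$$\lambda_t=\min\{\tilde\alpha_t,\tfrac12\}\mathbf 1\{t\text{ linked}\},\qquad Z_t=\Phi_t-\lambda_{t-1}\varphi(z_t)\quad(t\ge1).$$
Then $\Phi_t/2\le Z_t\le\Phi_t$. By (5), convexity, and the inequality $\alpha-\min\{\alpha,\frac12\}\le\alpha^2$,
$$\tilde\alpha_t\varphi(z_t')-\lambda_t\varphi(z_{t+1})\le\tilde\alpha_t^2\big(\varphi(z_t')+2|z_t'||\delta_t|\big).$$
In addition, $\lambda_{t-1}-\tilde\alpha_t\le|\alpha_t-\alpha_{t-1}|$ and $\|\Delta_t\|^2\le2Z_t+\|\Delta_t^-\|^2$. Inserting these bounds into (6) and using (4), we obtain
$$\mathbb E[Z_{t+1}|\mathcal F_t]\le\big(1+2|\alpha_t-\alpha_{t-1}|+c\alpha_t^2\big)Z_t+c\alpha_t^2\big(1+\|\Delta_t^-\|^2\big)-\tilde\alpha_t\mathbb E[J_t|\mathcal F_t].$$

Conditions 2 and 4(b), together with $\Delta_t^-\to0$, allow us to apply (F3). It follows that $\Delta_t$ is bounded. With (F2) we also get
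$$\sum_t\tilde\alpha_t\big((z_t')^+-z_t^+\big)^2<\infty,\qquad\sum_t\tilde\alpha_t^2\delta_t^2<\infty.\tag{7}$$

**Step 2: the errors converge.** Fix any $k\ge2$. By Step 1, inequality (6) holds for all $t$ with one finite, path-dependent $L$. Put $\Psi_t=\Phi_t-\tilde\alpha_t\varphi(z_t)\ge0$. Then
$$\Psi_{t+1}-\Psi_t\le\big[\tilde\alpha_t\varphi(z_t')-\tilde\alpha_{t+1}\varphi(z_{t+1})\big]+\tilde\alpha_t\varphi'(z_t)\zeta_t+L\tilde\alpha_t^2\delta_t^2 .$$

By (5), the bracket is nonpositive on unlinked steps. On linked steps it is at most a path-dependent constant times $|\alpha_{t+1}-\alpha_t|+\tilde\alpha_t^2|\delta_t|$, which is summable. The series of the middle terms converges by (F1), and the last terms are summable by (7).

Thus $\Psi_t$ minus the partial sums of a convergent series is nonincreasing and bounded below, so $\Psi_t$ converges. Since $\alpha_t\to0$, so does $\Phi_t$.

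All limit points of $\Delta_t$ are nonnegative by (3). We have just shown that they have the same $k$th power sums for every $k\ge2$. They are therefore permutations of one another, and so are finite in number. By (7), $\|\Delta_{t+1}-\Delta_t\|\to0$. A bounded sequence with vanishing increments and finitely many limit points converges. Write $\Delta_\infty\ge0$ for the limit, and $Q_\infty=Q^*+\Delta_\infty$ on $\mathcal X_f$.

**Step 3: the set of largest errors.** Suppose $M=\max_x\Delta_\infty(x)>0$. Define
$$U=\{x\in\mathcal X_f:\Delta_\infty(x)=M\},\qquad \mathcal B=\{s\in\mathcal S:V^*(s)<\infty,\ \overline{Q_\infty}(s)=V^*(s)+M\}.$$

At visits to $x\in\mathcal X_f$ we have $Y_t\le R_{t+1}+\overline{Q_t}(S_t')$. The right side is $TQ_t(x)$ plus a martingale difference whose conditional variance is bounded along the path. By (F1) and (F4), $Q_\infty\le TQ_\infty$ on $\mathcal X_f$. Subtracting $Q^*=TQ^*$ gives
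$$\Delta_\infty(x)\le\sum_{s'}p(s'|x)\big[\overline{Q_\infty}(s')-V^*(s')\big].$$
Each bracket is at most $M$, and it is zero at $\bot$. Hence
$$p(\mathcal B|x)=1\qquad\text{for every }x\in U.\tag{8}$$
In particular, $\mathcal B$ is nonempty and every step taken in $U$ is linked.

If $s\in\mathcal B$ and $a$ maximizes $Q_\infty(s,\cdot)$, then $\Delta_\infty(s,a)=M+g(s,a)\ge M$, so $(s,a)\in U$. At states of $\mathcal B$, actions outside $U$ therefore eventually fall short of the greedy value by a fixed margin. By condition 3,
$$\Pr(X_t\in U\,|\,\mathcal H_t)\ge\tfrac12\qquad\text{for all large $t$ with }S_t\in\mathcal B.\tag{9}$$
There are only finitely many possible pairs $(U,\mathcal B)$. In (9) and below we treat them as fixed sets and argue on the event that they occur.

**Step 4: this set contradicts exploration.** Call $t$ an *exit* if $X_t\in U$ and $X_{t+1}\notin U$. Call it an *entry* if $X_{t-1}\notin U$ and $X_t\in U$.

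At late exits, $z_t^+-(z_t')^+$ is bounded away from zero. So (7) gives
$$\sum_{t\text{ exit}}\alpha_t<\infty.\tag{10}$$

Each entry $t$, except possibly the last, is followed by a first exit $\tau\ge t$, and
$$\alpha_{t-1}\le\alpha_\tau+\sum_{j=t-1}^{\tau-1}|\alpha_{j+1}-\alpha_j|.$$
Different entries have different exits and disjoint ranges of $j$. By (10) and condition 4(b), $\sum_{t\text{ entry}}\alpha_{t-1}<\infty$.

The variable $\alpha_{t-1}\mathbf 1\{X_{t-1}\notin U,\ S_t\in\mathcal B\}$ is $\mathcal H_t$-measurable. So the converse part of (F2), together with (9), gives
$$\sum_t\alpha_{t-1}\mathbf 1\{X_{t-1}\notin U,\ S_t\in\mathcal B\}<\infty.\tag{11}$$

Suppose some $x\in\mathcal B\times\mathcal A$ lies outside $U$. Each visit to $x$ at a time $t\ge1$ either immediately follows an exit or is counted in (11). Thus $\sum_t\alpha_{t-1}\mathbf 1\{X_t=x\}<\infty$. By 4(b), $\sum_t\alpha_t(x)<\infty$, contrary to condition 2.

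Therefore $\mathcal B\times\mathcal A\subseteq U$. By (8), no action leads out of $\mathcal B$, which is impossible in an episodic task. Hence $M=0$. ∎

### Proof of Theorem 2

If there is no free cycle, Theorem 1 applies. Otherwise take a free cycle $(\mathcal C,d)$ and shrink $\mathcal C$ to a recurrent class of $d$. Let $P$ be its transition matrix and $\nu>0$ its stationary distribution.

Run the algorithm in rounds $k=1,2,\dots$, serving all pairs in a fixed order in each round. To serve $x$, act $1/k$-greedily with step size zero until $X_t=x$. At that step use $\alpha_t=1/k$, and make $\pi_{t+1}$ exactly greedy.

Every wait is finite, because the task is episodic and has standard starts. So conditions 2 and 3 hold. Each update with a nonzero step size has target $R_{t+1}+\overline{Q_t}(S'_t)$, whatever $\sigma_{t+1}$ is. The samples used by these updates are independent, and their laws do not depend on $Q_0$.

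Maintain an auxiliary vector $y\in\mathbb R^{\mathcal C}$, initially zero. When $(s,d(s))$ is served in round $k$ with sample $(R,S')$, set
$$y(s)\leftarrow(1-\tfrac1k)\,y(s)+\tfrac1k\,\big(y(S')+\xi\big),\qquad \xi=R+V^*(S')-V^*(s).$$
The definition of a free cycle and Lemma 1 give $\mathbb E\xi=0$. If $Q_0=Q^*+K$ for a constant $K$, induction over the updates shows that
$$Q_t(s,d(s))\ge V^*(s)+K+y(s)\qquad(s\in\mathcal C).\tag{12}$$

Let $y_k$ be the vector after round $k$. During that round it moves by at most $(c/k)(\|y_{k-1}\|+\sum|\xi|)$, where the sum is over the samples of the round. Replacing the current vector by $y_{k-1}$ in each update therefore gives
$$y_k=\big((1-\tfrac1k)I+\tfrac1kP\big)y_{k-1}+\tfrac1k\,\omega_k+\tfrac1{k^2}\,\omega_k'.$$
Given the earlier rounds, $\omega_k$ has mean zero, and both $\omega_k$ and $\omega_k'$ have second moment at most $c(1+\|y_{k-1}\|^2)$.

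By Jensen's inequality, $P$ is nonexpansive for the norm $\|y\|_\nu^2=\sum_s\nu(s)y(s)^2$. Hence
$$\mathbb E\big[\|y_k\|_\nu^2\,\big|\,\text{earlier rounds}\big]\le(1+c/k^2)\|y_{k-1}\|_\nu^2+c/k^2.$$
By (F3), $\sup_k\|y_k\|$ is finite. Its law does not depend on $K$, so we can choose $K$ such that it is at most $K-1$ with probability at least $1-\delta$. On that event, (12) gives an error of at least 1 at the end of every round. ∎

### Proof of Theorem 3

**Part (i).** Some pair has a positive probability of terminating. Condition 2 and (F2) give $\sum_t\alpha_t(1-I_t)=\infty$, and then 4(b) gives $N_n\to\infty$.

By Theorem 1, the sums
$$\sum_{t<n}\alpha_t\delta_t=\sum_x\big(Q_n(x)-Q_0(x)\big)$$
are bounded. Up to the terms of a convergent martingale series, $\alpha_t\delta_t$ equals
$$\alpha_tR_{t+1}+I_t\alpha_tQ_t(X_{t+1})-\alpha_tQ_t(X_t).$$
By 4(b) and (7), replacing $\alpha_tQ_t(X_{t+1})$ by $\alpha_{t+1}Q_{t+1}(X_{t+1})$ introduces summable errors. The sum then telescopes within each episode, leaving
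$$\sum_{t<n}\alpha_tR_{t+1}=\sum_{t\in\mathcal E_n}\alpha_tQ_t(X_t)+O(1).$$

At episode starts, Theorem 1 and condition 3 give $\mathbb E[Q_t(X_t)|\mathcal H_t]=V^*(S_t)+o(1)$. The deviations from this conditional mean, weighted by $\alpha_{t-1}$, form a convergent series by (F1). By 4(b), the same is true with weights $\alpha_t$. The right side above is therefore $\sum_{t\in\mathcal E_n}\alpha_tV^*(S_t)+o(N_n)$.

**Part (ii).** We first check condition 2. Let $l=2|\mathcal S|+2$. From any history up to time $n$, the agent can terminate, restart, and reach a given pair within $l$ steps. It does so with conditional probability at least $\epsilon_n^{\,l}/c$.

An interval of $\lceil n^{1/20}\rceil$ steps in $[0,n]$ thus misses that pair with probability at most $\exp(-n^{1/20-o(1)})$. By a union bound and the Borel–Cantelli lemma, for all large $n$ every such interval contains every pair.

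Call an interval of $\lceil n^{3/4}\rceil$ steps in $[0,n]$ a *block*. For large $n$, every block satisfies
$$\sum_{t\in\text{block}}\alpha_t(x)\ge\tfrac12n^{1/30}\ge1\qquad\text{for all }x.\tag{13}$$
So condition 2 holds. Conditions 3 and 4(b) are immediate, and $Q_t$ is bounded by Theorem 1. Implied constants below may depend on the path.

Next we remove the noise. The variables $\rho_t=Y_t-T_{\epsilon_{t+1}}Q_t(X_t)$ are martingale differences with conditional variances bounded along the path. Since $\sum_tt^{1/4}\alpha_t^2<\infty$, the series $\sum_tt^{1/8}\alpha_t(x)\rho_t$ converges by (F1). Summation by parts gives
$$\Lambda_t(x):=\sum_{j\ge t}\alpha_j(x)\rho_j=O(t^{-1/8}).$$

Fix a large $n$ and write $\epsilon=\epsilon_n$. On the window $n-n^{7/8}\le t\le n$ we have $|\epsilon_{t+1}-\epsilon|=O(n^{-1/8})$. There the table $\tilde Q_t=Q_t+\Lambda_t$ satisfies
$$\tilde Q_{t+1}(x)=(1-\alpha_t(x))\tilde Q_t(x)+\alpha_t(x)\big(T_\epsilon\tilde Q_t(x)+\kappa_t(x)\big),\qquad\|\kappa_t\|\le\kappa=O(n^{-1/8}).$$

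Let $H=\|h^\epsilon\|=O((\ln n)^{|\mathcal S|})$. If $|W-W'|\le b\,h^\epsilon$ for some $b\ge0$, then
$$|T_\epsilon W-T_\epsilon W'|\le b\,(h^\epsilon-1)\le b\,(1-1/H)\,h^\epsilon.$$
Define
$$D_t(x)=\frac{|\tilde Q_t(x)-Q^\epsilon(x)|}{h^\epsilon(x)}-H\kappa,\qquad m_t=\max_xD_t(x)^+ .$$
On the window, it follows that
$$D_{t+1}(x)\le(1-\alpha_t(x))D_t(x)+\alpha_t(x)(1-1/H)\,m_t.$$

Thus $m_t$ is nonincreasing there. By (13), each block multiplies it by at most $1-(1-e^{-1})/H$. It starts at $O(1)$, because $Q^1\le Q^\epsilon\le Q^*$, and the window contains at least $n^{1/8}/2$ disjoint blocks. Therefore
$$\|Q_n-Q^{\epsilon}\|=O(H^2n^{-1/8}).$$

Finally, $\beta_n$ is $\epsilon$-greedy for $Q_n$, so $r+P_{\beta_n}Q_n=T_\epsilon Q_n$. This gives
$$\|r+P_{\beta_n}Q^\epsilon-Q^\epsilon\|\le2\|Q_n-Q^\epsilon\|.$$
Since $h_{\beta_n}\le H$,
$$\|q_{\beta_n}-Q^{\epsilon}\|\le2H\|Q_n-Q^\epsilon\|=O(H^3n^{-1/8})\to0.$$
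Lemma 1 now gives $q_{\beta_n}\to Q^*$. The state value of $\beta_n$ at $s$ is $\sum_a\beta_n(a|s)Q_n(s,a)+o(1)$, which tends to $V^*(s)$. ∎
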